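\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\Q{{\mathbb Q}}
\def\L{{\mathcal L}}
\def\T{{\mathcal T}}
\def\pf{\emph{Proof. }}
\def\qed{$\blacksquare$}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\claim}[2]{\medskip\textbf{Claim #1.} \textsl{#2}\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Characterizing the Rates of Convergence\\
of Alternating Projections for Two Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two closed subspaces of a Hilbert space, alternating projections converge
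either linearly or arbitrarily slowly. We determine what replaces this
dichotomy for two intersecting closed convex sets. Along any orbit, the
distances to the intersection agree with a log-convex sequence up to the
factor $\sqrt5$. In a separable space, the positive sequences that bound these
distances from below for some orbit, up to a constant, form a class generated
by an analytic set of nonincreasing log-convex sequences. Conversely, every
such class occurs, already for a hyperplane and a convex cone. We also show
that no Borel condition characterizes arbitrarily slow convergence for convex
sets in $\ell_2$.
\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space, and write $P_K$ for the metric projection
onto a nonempty closed convex set $K$. (A complex space can be regarded as a
real one.) We use the basic properties of $P_K$ found in \cite{deu}.

Let $A$ and $B$ be closed convex sets with $C:=A\cap B\ne\emptyset$, and put
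$T:=P_AP_B$. The \emph{method of alternating projections} produces from each
$x\in H$ the orbit $(T^nx)$, whose \textbf{errors} are
\[
E_n(x):=d(T^nx,C)\qquad(n\in\N:=\{1,2,\dots\}).
\]
The errors are nonincreasing. The orbit converges in norm exactly when they
tend to zero, and then the distance from $T^nx$ to the limit lies between
$E_n(x)$ and $2E_n(x)$ (see \cite{bb96}). We say that an orbit converges
\textbf{linearly} if $E_n(x)=O(q^n)$ for some $q<1$. We say that the method is
\textbf{arbitrarily slow} if, whenever
$1>\lambda_1\ge\lambda_2\ge\cdots>0$ and $\lambda_n\to0$, some $x$ satisfies
$E_n(x)\ge\lambda_n$ for all $n$.

For subspaces, von Neumann \cite{vN} proved that all orbits converge in norm,
Aronszajn \cite{aro} gave a geometric bound in terms of the angle, and
Franchetti and Light \cite{fl} found an arbitrarily slow example. The general
picture was stated by Bauschke, Borwein, and Lewis \cite{bbl} and proved by
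Bauschke, Deutsch, and Hundal.

\begin{thm}\label{BDH}{\rm\textbf{(dichotomy \cite{bdh})}}
Let $A$ and $B$ be closed subspaces. If $A+B$ is closed, then all orbits
converge linearly, with a common ratio. If $A+B$ is not closed, then the
method is arbitrarily slow.
\end{thm}

This theorem was extended to finitely many subspaces by Deutsch and Hundal
\cite{dh2} and by Badea, Grivaux, and M\"uller \cite{bgm}. It was refined by
Badea and Seifert \cite{bs}, and carried over to remotest projections and
greedy algorithms by Borodin and Kopeck\'a \cite{bk}.

For convex sets the orbits converge weakly \cite{bre}. They converge linearly
under bounded linear regularity \cite{bb93}, and at least polynomially for
basic semi-algebraic sets in $\R^d$ \cite{bly}. Exact rates for some planar
examples appear in \cite{bdnp}. At the other extreme lies the following result.

\begin{thm}\label{Hun}{\rm\textbf{(Hundal \cite{hun})}}
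There are a closed hyperplane through the origin and a closed convex cone in
$\ell_2$ for which some orbit does not converge in norm.
\end{thm}

These results give sufficient conditions and examples. They do not say which
patterns of fast and slow orbits a pair of convex sets can have, as
Theorem~\ref{BDH} does for subspaces. To pose that problem precisely, we
collect all the lower bounds that the pair attains.

\begin{defn} The {\rm\textbf{lethargy class}} $\L(A,B)$ is the set of
positive sequences $\lambda$ such that $\lambda_n=O(E_n(x))$ for some
$x\in H$.
\end{defn}

This class also determines the upper bounds: every orbit has errors
$O(\mu_n)$ if and only if every member of $\L(A,B)$ is $O(\mu_n)$. By
Theorem~\ref{BDH}, the lethargy class of two subspaces either has a geometric
upper bound or consists of all positive null sequences.

By a \textbf{rate} we mean a positive nonincreasing sequence
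$s=(s_n)_{n\ge1}$ that is log-convex: $s_{n+1}^2\le s_ns_{n+2}$ for all $n$.
Our first result restricts each single orbit.

\begin{thm}\label{LC}{\rm\textbf{(log-convexity)}}
Let $A$ and $B$ be intersecting closed convex sets and let $x\in H$. Either
$E_n(x)=0$ for all $n$, or there is a rate $s$ such that
\[
s_n\le E_n(x)\le\sqrt5\,s_n\quad\mbox{for all }n\in\N.
\]
\end{thm}

For subspaces, exact log-convexity follows from the spectral theorem. For
convex sets, the closest earlier result that we know is that of Luke,
Teboulle, and Thao \cite[Section 5]{ltt}. They showed that the \emph{step
lengths} are log-convex, and deduced that the method stops at once or never.
Theorem~\ref{LC} concerns instead the distance to the intersection, which
need not be comparable to the step length.

For a set $S$ of rates, let $[S]$ be the set of positive sequences $\lambda$
such that $\lambda_n=O(s_n)$ for some $s\in S$. A subset of $\R^\N$, with the
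product topology, is \textbf{analytic} if it is empty or a continuous image of
$\N^\N$. Every Borel set is analytic, as is every continuous image of a Borel
subset of a Polish space \cite[Section 14]{kec}. Our main result says that
log-convexity and analyticity are the only restrictions on a lethargy class.

\begin{thm}\label{main}{\rm\textbf{(classification)}}
For a set $\L$ of positive sequences, the following statements are equivalent.
\begin{enumerate}
\item[{\rm(1)}] $\L=\L(A,B)$ for two intersecting closed convex sets in some
separable Hilbert space.
\item[{\rm(2)}] $\L=\L(A,B)$ for a closed hyperplane $A$ through the origin
and a closed convex cone $B$ in some separable Hilbert space.
\item[{\rm(3)}] $\L=[S]$ for some analytic set $S$ of rates.
\end{enumerate}
They remain equivalent if the words ``separable'' and ``analytic'' are
deleted throughout.

If $S$ is nonempty and its members tend to zero, then the pair in {\rm(2)} can
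be chosen so that $A\cap B$ is a ray. In this case the cone can also be
replaced by a bounded closed convex set that meets $A$ in a single point.
\end{thm}

\noindent\textbf{Remark} For cones, the ray is the smallest intersection for
which this can happen. If two cones meet in a subspace, for example in
$\{0\}$, then the dichotomy persists (Proposition~\ref{cones}).

\medskip
Theorem~\ref{BDH} also provides a test for arbitrarily slow convergence: the
sum is not closed or, equivalently, the angle is zero. Our last theorem shows
that there is no test of this kind for convex sets. We identify a closed
subspace $M$ of $\ell_2$ with $P_M$ and use the Borel sets of the strong
operator topology. For a fixed subspace $N$, the cosine
$\|P_MP_N-P_{M\cap N}\|$ of the angle is a Borel function of $M$, since
$P_{M\cap N}$ is the strong limit of $(P_MP_N)^n$.

\begin{thm}\label{Borel}
There is a closed convex cone $B\subset\ell_2$ with the following property.
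Let $\mathcal F$ be the set of closed subspaces $M$ such that every orbit for
$(M,B)$ converges linearly. Let $\mathcal S$ be the set of those for which
every orbit converges in norm, but the method is arbitrarily slow. Then no
Borel set contains $\mathcal S$ and is disjoint from $\mathcal F$. In
particular, neither $\mathcal S$ nor $\mathcal F$ is Borel.
\end{thm}

Theorem~\ref{LC} is proved in Section~\ref{S:LC}. Section~\ref{S:tree}
contains the main construction. In the linear theory one builds a slow point by
adding together many slow directions. We construct a convex set for which a
single projection destroys every infinite sum of this kind, except those that
run along a branch of a prescribed tree. Theorem~\ref{main} is deduced in
Section~\ref{S:main}, and Theorem~\ref{Borel} in Section~\ref{S:cons}.

\section{Log-convexity of the errors}\label{S:LC}

We shall use the fact that, for $u\in H$ and $w\in K$,
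\be\label{proj}
\la u-P_Ku,\,w-P_Ku\ra\le0,\qquad
\|P_Ku-w\|^2\le\|u-w\|^2-\|u-P_Ku\|^2.
\ee

\textbf{Proof of Theorem \ref{LC}.} Assume that $E_1(x)>0$. Let $z_0=P_Bx$,
$z_1=P_Az_0$, $z_2=P_Bz_1$, and so on. Set
\[
d_k:=d(z_k,C),\qquad \ell_k:=\|z_k-z_{k+1}\|.
\]
Then $E_n(x)=d_{2n-1}$. Observe that $z_k$ belongs to the set onto which
$z_{k+1}$ is projected.

\claim{1}{For all $k\ge0$,
\begin{align}
d_{k+1}^2&\le d_k^2-\ell_k^2,\label{a}\\
(d_k-d_{k+2})^2&\le\ell_k^2-\ell_{k+1}^2,\label{b}\\
\ell_{k+1}d_k&\le\ell_kd_{k+1}.\label{c}
\end{align}}

Inequality (\ref{a}) follows from (\ref{proj}) with $u=z_k$ and $w=P_Cz_k$.
With $u=z_{k+1}$ and $w=z_k$ we obtain
$\|z_{k+2}-z_k\|^2\le\ell_k^2-\ell_{k+1}^2$, which gives (\ref{b}).

For (\ref{c}) we may assume that $d_k>0$. Let $c=P_Cz_{k+1}$. By (\ref{proj}),
$\la z_k-z_{k+1},c-z_{k+1}\ra\le0$. Hence the foot of the perpendicular from
$z_{k+1}$ to the line through $z_k$ and $c$ lies on the segment $[z_k,c]$.
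This segment is contained in the set onto which $z_{k+1}$ is projected. So
$\ell_{k+1}$ is at most the corresponding height of the triangle
$z_kz_{k+1}c$, and
\[
\ell_{k+1}d_k\le\ell_{k+1}\|z_k-c\|\le2\,(\mbox{area})\le\ell_kd_{k+1}.
\]

\claim{2}{All $d_k$ are positive. The numbers
$q_k:=(1-\ell_k^2/d_k^2)^{1/2}$ lie in $(0,1)$ and are nondecreasing, and
\be\label{ratios}
d_{k+1}\le q_kd_k,\qquad d_{k+2}\ge\tfrac12q_kd_{k+1}.
\ee}

We know that $d_0\ge d_1>0$. Suppose that $d_k,d_{k+1}>0$. Then $\ell_k>0$,
because $z_k\notin C$. By (\ref{a}), $0<d_{k+1}\le q_kd_k$. By (\ref{b}),
\[
d_{k+2}\ge d_k-\ell_k=d_k\Big(1-\sqrt{1-q_k^2}\Big)
\ge\tfrac12q_k^2d_k\ge\tfrac12q_kd_{k+1}>0.
\]
Induction gives everything except the monotonicity of $(q_k)$, which is
(\ref{c}).

\medskip
Now fix $m\ge0$, and put
\[
q:=q_m,\qquad\kappa:=1-q^2,\qquad D_k:=d_kq^{-k},\qquad L_k:=\ell_kq^{-k}.
\]
By Claim 2, $L_k^2\le\kappa D_k^2$ for $k\ge m$.

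\claim{3}{$D_n^2+D_{n+1}^2\ge D_{m+1}^2$ for all $n>m$.}

Let $k\ge m$. Dividing (\ref{b}) by $q^{2k}$, we get
\[
(D_k-q^2D_{k+2})^2\le L_k^2-q^2L_{k+1}^2
\le\kappa^2D_k^2+q^2(L_k^2-L_{k+1}^2).
\]
On the other hand, since $2a(a-b)\ge a^2-b^2$,
\[
(D_k-q^2D_{k+2})^2=\big(\kappa D_k+q^2(D_k-D_{k+2})\big)^2
\ge\kappa^2D_k^2+\kappa q^2(D_k^2-D_{k+2}^2).
\]
Therefore $\kappa(D_k^2-D_{k+2}^2)\le L_k^2-L_{k+1}^2$. Summing over
$m\le k<n$ yields
\[
\kappa\,(D_m^2+D_{m+1}^2-D_n^2-D_{n+1}^2)\le L_m^2=\kappa D_m^2,
\]
which proves Claim 3.

\claim{4}{$d_k\ge5^{-1/2}\,d_{m+1}\,q_m^{\,k-m-1}$ for all $k,m\ge0$.}

We must show that $D_k\ge D_{m+1}/\sqrt5$. For $j\le m$ we have
$d_{j+1}\le q_jd_j\le qd_j$, so $D_k\ge D_{m+1}$ when $k\le m+1$. Now let
$k=n+1$ with $n>m$. By (\ref{ratios}),
$d_{n+1}\ge\frac12q_{n-1}d_n\ge\frac12qd_n$, so $D_n\le2D_{n+1}$. Claim 3 then
gives $5D_{n+1}^2\ge D_{m+1}^2$, as required.

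\medskip
Finally, define
\[
s_n:=\sup_{m\ge0}5^{-1/2}\,d_{m+1}\,q_m^{\,2n-2-m}.
\]
Claim 4 gives $s_n\le d_{2n-1}$, and the term $m=2n-2$ gives
$s_n\ge d_{2n-1}/\sqrt5$. A finite-valued supremum of decreasing geometric
sequences is a rate. This proves Theorem~\ref{LC}. \qed

\section{A convex set attached to a tree}\label{S:tree}

Let $\T$ be a set of finite sequences. Two of its elements are
\emph{comparable} if one is an initial segment of the other; otherwise we
write $\sigma\perp\nu$. A \emph{chain} is a set of pairwise comparable
elements. The norm of $\ell_2(\T)$ is $\|\cdot\|$, and
$\|v\|_1:=\sum_\sigma|v_\sigma|$.

\begin{lem}\label{tree}
Let $0<\theta<1$, and let $a_\sigma\in[0,1]$ and $q_\sigma\in[\theta,1)$ be
given for $\sigma\in\T$. Let $J=\{1\}$ or $J=[0,\infty)$, and put
\[
H=\R\times\ell_2(\T)\times\R,\qquad A=\R\times\ell_2(\T)\times\{0\}.
\]
There is a closed convex set $B\subset H$ with
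$A\cap B=J\times\{0\}\times\{0\}$, which is bounded if $J=\{1\}$ and is a cone
if $J=[0,\infty)$, such that the following statements hold. We write
$T^nx=(h_n,v^n,0)$ for $n\ge1$, and also for $n=0$ when $x\in A$.
\begin{enumerate}
\item[{\rm(1)}] $E_n(x)\to0$ for every $x$. If $x\in A$, then
$\supp v^1\subset\supp v^0$.
\item[{\rm(2)}] For every $x$, the set $F:=\supp v^2$ is finite or a chain, and
\[
E_n(x)\le h_2\,\theta^{-2}\sum_{\sigma\in F}a_\sigma q_\sigma^n
\quad\mbox{for }n\ge2.
\]
\item[{\rm(3)}] If $\Gamma$ is a chain with
$\sum_{\sigma\in\Gamma}a_\sigma\le1$, then there is $x\in A$ with
$\supp v^0\subset\Gamma$ such that
\[
E_n(x)\ge e^{-2}\sup_{\sigma\in\Gamma}a_\sigma q_\sigma^n
\quad\mbox{for }n\ge1.
\]
\end{enumerate}
\end{lem}

\pf Define $\delta_\sigma>0$ by $1+\delta_\sigma^2=1/q_\sigma$, and let
$\delta:=\theta^{-1/2}$, so that $\delta_\sigma\le\delta$. Set
\[
K:=\{(h,v)\in J\times\ell_2(\T)\mid\|v\|_1\le h,\
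|v_\sigma|\le a_\sigma h\mbox{ for all }\sigma\}.
\]
For $(h,v)\in K$ define
\be\label{f}
w_\sigma(v):=\sum_{\nu\perp\sigma}|v_\nu|,\qquad
f_\sigma(h,v):=\delta_\sigma\left(|v_\sigma|
+\frac{v_\sigma^2}{2h-w_\sigma(v)}\right),
\ee
with $f_\sigma(0,0):=0$, and let $f:=(\sum_\sigma f_\sigma^2)^{1/2}$. On $K$
we have $h\le2h-w_\sigma(v)\le2h$ and $|v_\sigma|\le h$. Hence
\be\label{fbounds}
\delta_\sigma|v_\sigma|\le f_\sigma(h,v)\le2\delta_\sigma|v_\sigma|,
\qquad f(h,v)\le2\delta h.
\ee
The required set is a truncated epigraph:
\[
B:=\{(h,v,y)\mid(h,v)\in K,\ f(h,v)\le y\le2\delta h\}.
\]

\claim{5}{$B$ is closed and convex, and $A\cap B=J\times\{0\}\times\{0\}$. It
is bounded if $J=\{1\}$, and is a cone if $J=[0,\infty)$.}

The functions $\|\cdot\|_1$ and $w_\sigma$ are convex and lower semicontinuous
on $\ell_2(\T)$, so $K$ is closed and convex. The function $(t,p)\mapsto t^2/p$
is convex and continuous for $p>0$, and nonincreasing in $p$. Thus $f_\sigma$
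is convex and lower semicontinuous where $h>0$. When $J=[0,\infty)$, both
properties extend to the origin, since $f_\sigma$ is nonnegative and
positively homogeneous. As the $f_\sigma$ are nonnegative, $f$ is also convex
and lower semicontinuous. The remaining assertions follow from (\ref{fbounds})
and homogeneity. This proves Claim 5.

\medskip
By (\ref{fbounds}), for any $(h,v,0)\in A$ we have $T(h,v,0)=(h',v',0)$, where
$(h',v')$ is the minimizer over $K$ of
\be\label{Phi}
\Phi(\eta,u):=(\eta-h)^2+\|u-v\|^2+\sum_\sigma f_\sigma(\eta,u)^2.
\ee
Moreover, for every $x\in H$ and $n\ge1$ we have $(h_n,v^n)\in K$, and so
$E_n(x)=\|v^n\|$.

\claim{6}{If $v'_\nu\ne0$, then $v_\nu$ has the same sign as $v'_\nu$, and
\be\label{contract}
|v'_\nu|\le q_\nu|v_\nu|.
\ee
If in addition $\sigma\perp\nu$, then
\be\label{kill}
|v_\nu|\ge\frac{\delta_\sigma^2\,|v'_\sigma|^3}{4h'^2}.
\ee}

Note that $h'>0$. Replace $v'_\nu$ by $(1-\e)v'_\nu$, where $0<\e<1$. The new
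point lies in $K$, and none of the functions $f_\mu$ increases. Since $w_\nu$
is unchanged, $f_\nu$ is multiplied by at most $1-\e$. So $f_\nu^2$ drops by at
least $(2\e-\e^2)\delta_\nu^2v_\nu'^2$.

If $\sigma\perp\nu$, then $w_\sigma$ drops by $\e|v'_\nu|$. The old and the new
denominators in (\ref{f}) are at most $2h'$, so $f_\sigma$ drops by at least
$\e\delta_\sigma v_\sigma'^2|v'_\nu|/(4h'^2)$. The old and the new values of
$f_\sigma$ are at least $\delta_\sigma|v'_\sigma|$. Hence $f_\sigma^2$ drops by
at least $2\e\gamma|v'_\nu|$, where $\gamma$ is the right side of (\ref{kill}).
If no such $\sigma$ is under consideration, take $\gamma=0$.

The term $\|u-v\|^2$ changes by $2\e v'_\nu(v_\nu-v'_\nu)+O(\e^2)$. Since
$\Phi$ cannot decrease, dividing by $2\e$ and letting $\e\to0$ gives
\[
v'_\nu v_\nu\ge(1+\delta_\nu^2)v_\nu'^2+\gamma|v'_\nu|.
\]
This proves Claim 6.

\claim{7}{The support of $v'$ is finite or a chain.}

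Let $\sigma\in\supp v'$. Since $v\in\ell_2(\T)$, only finitely many $\nu$
satisfy (\ref{kill}). Hence all but finitely many elements of $\supp v'$ are
comparable with $\sigma$. Suppose now that $\supp v'$ contains incomparable
elements $\sigma$ and $\sigma'$. Then all but finitely many of its elements
are comparable with both. Any such element is a common initial segment of
$\sigma$ and $\sigma'$, and there are only finitely many of these. So
$\supp v'$ is finite, which proves Claim 7.

\medskip
Statement (1) follows from (\ref{contract}) and dominated convergence. For
(2), apply Claim 7 to the point $Tx\in A$, and note that
\[
|v^n_\sigma|\le q_\sigma^{n-2}|v^2_\sigma|
\le h_2\theta^{-2}a_\sigma q_\sigma^n\qquad(n\ge2).
\]
For (3), let $x=(1,v^0,0)$, where $v^0_\sigma=a_\sigma$ on $\Gamma$ and
$v^0_\sigma=0$ elsewhere. It remains to prove the following.

\claim{8}{$v^n_\sigma\ge e^{-2}a_\sigma q_\sigma^n$ for all $\sigma\in\Gamma$
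and $n\ge1$.}

Increasing $\eta$ within $J$ keeps $(\eta,u)$ in $K$ and does not increase any
$f_\sigma$. So (\ref{Phi}) gives $h_n\ge h_{n-1}$, and thus $h_n\ge1$. By
Claim 6, $v^n$ is supported in $\Gamma$ and
$0\le v^n_\sigma\le a_\sigma q_\sigma^n$.

Fix $\sigma\in\Gamma$ with $a_\sigma>0$, and write $q=q_\sigma$ and
$t_n=v^n_\sigma$. For $n\ge1$ we have $t_n<a_\sigma h_n$ and
$\|v^n\|_1<1\le h_n$. So we may increase $t_n$ slightly without leaving $K$.
For vectors supported in $\Gamma$, we have $w_\mu=0$ if $\mu\in\Gamma$, and
$f_\mu=0$ if $\mu\notin\Gamma$. The function minimized at step $n$ therefore
depends on this coordinate $t\ge0$ only through
\[
(t-t_{n-1})^2+\delta_\sigma^2\Big(t+\frac{t^2}{2h_n}\Big)^2.
\]
Its right derivative at $t_n$ is nonnegative. Using $h_n\ge1$ and
$t_n\le q^n\le1$, we obtain
\[
t_{n-1}\le t_n+\delta_\sigma^2t_n\Big(1+\frac{t_n}2\Big)(1+t_n)
\le t_n\big(1+\delta_\sigma^2(1+2t_n)\big)
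\le\frac{t_n}q\big(1+2(1-q)q^n\big).
\]
Iterating, we find that
\[
a_\sigma=t_0\le t_nq^{-n}\exp\Big(2(1-q)\sum_{k\ge1}q^k\Big)
\le e^2t_nq^{-n}.
\]
This proves Claim 8 and the lemma. \qed

\section{Proof of Theorem \ref{main}}\label{S:main}

For a rate $s$, the ratios $s_{n+1}/s_n$ increase to a limit
$\rho(s)\in(0,1]$. Thus $s_n=O(\rho(s)^n)$, and $q^n=O(s_n)$ whenever
$0<q<\rho(s)$. We call $s$ \emph{geometric} if $\rho(s)^n=O(s_n)$.

We first approximate a rate by a sum of geometric sequences. Selecting a
sparse family of supporting lines for this purpose is a known device; compare
Erd\H os and K\H ov\'ari \cite{ek} and Abakumov and Doubtsov \cite{ad}. We
prove the version that we need.

\begin{lem}\label{sum}
Let $s$ be a rate that tends to zero and is not geometric, and let
$0<\theta<\rho(s)$. Then there are rational numbers $a_i>0$ and
$q_i\in[\theta,1)$, $i\in\N$, such that
\be\label{sandwich}
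\sum_ia_iq_i^n\le s_n\ \mbox{ for all }n,
\quad\mbox{and}\quad s_n=O\Big(\sup_ia_iq_i^n\Big).
\ee
\end{lem}

\pf Let $g_m$ be the affine function that agrees with $n\mapsto\log s_n$ at $m$
and $m+1$, and put $G_m(n):=\log s_n-g_m(n)\ge0$. The slopes of the $g_m$ are
negative and increase to $\log\rho(s)$. The affine function $g_{m'}-g_m$ has
the value $G_m(m')$ at $m'$. Considering the sign of its slope, we see that
\be\label{super}
G_m(n)\ge G_m(m')+G_{m'}(n)
\quad\mbox{whenever $m'$ lies between $m$ and $n$.}
\ee

Choose $n_1$ with $s_{n_1+1}/s_{n_1}>\theta$. Given $n_i$, let $m_i$ be the
largest $m\ge n_i$ with $G_m(n_i)\le1$. Then let $n_{i+1}$ be the smallest
$n>m_i$ with $G_{m_i}(n)>1$.

Both numbers exist. If $G_m(n_i)\le1$ for arbitrarily large $m$, then letting
$m\to\infty$ in $\log s_n\ge g_m(n)$ gives
$\log s_n\ge\log s_{n_i}-1+(n-n_i)\log\rho(s)$, so $s$ is geometric. If
$G_m(n)\le1$ for all $n>m$, then the slope of $g_m$ equals $\log\rho(s)$, and
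again $s$ is geometric.

By (\ref{super}) and the choices just made,
\begin{gather*}
G_{m_i}(n)\le1\quad\mbox{for }n_i\le n<n_{i+1},\\
G_{m_i}(m_{i+1})\ge G_{m_i}(n_{i+1})>1,\qquad
G_{m_{i+2}}(m_i)\ge G_{m_{i+2}}(n_{i+1})>1.
\end{gather*}
Fix $n$, and let $j\ge0$ be the number of indices $i$ with $m_i\le n$.
Repeated use of (\ref{super}) gives $G_{m_i}(n)\ge j-i$ for $i\le j$, and
$G_{m_i}(n)\ge\lfloor(i-j-1)/2\rfloor$ for $i>j$. Hence
\[
\sum_ie^{g_{m_i}(n)}\le\frac3{1-e^{-1}}\,s_n\le5s_n.
\]
Write $\frac15e^{g_{m_i}(n)}=b_ir_i^n$, where $\theta<r_i<1$. Choose rationals
$a_i\in(0,b_i]$ and $q_i\in[\theta,r_i]$ such that
$a_iq_i^n\ge\frac12b_ir_i^n$ for the finitely many $n<n_{i+1}$. Then
$\sum_ia_iq_i^n\le s_n$ for all $n$, and $s_n\le10e\,a_iq_i^n$ for
$n_i\le n<n_{i+1}$. \qed

\medskip
\textbf{Proof of Theorem \ref{main}.} It is clear that (2) implies (1).

Assume (1). Let $S$ be the set of rates $s$ for which some $x$ satisfies
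$s_n\le E_n(x)$ for all $n$. Theorem~\ref{LC} shows that $\L(A,B)=[S]$. Each
$E_n$ is continuous, so $S$ is the projection of a Borel subset of
$H\times\R^\N$. It is therefore analytic when $H$ is separable. This proves
(3), in both versions of the theorem.

Now assume (3). If $S$ is empty, take $B=A$. If some member of $S$ does not
tend to zero, then $[S]$ consists of all bounded positive sequences, and this
is the lethargy class of the pair in Theorem~\ref{Hun}. So suppose that $S$ is
nonempty and that its members tend to zero. Put
\[
\rho^*:=\sup_{s\in S}\rho(s),\qquad\theta:=\rho^*/2,\qquad
Q:=(\Q\cup\{\rho^*\})\cap[\theta,1).
\]
Replacing each $s$ by $\theta s/s_1$ affects neither $[S]$ nor analyticity, so
we may assume that $s_1=\theta$ for all $s\in S$.

\claim{9}{For each $s\in S$ there are $s'\in S$, rationals $a_i\ge0$, and
numbers $q_i\in Q$ such that $\sum_ia_iq_i^n\le s'_n$ for all $n$ and
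$s_n=O(\sup_ia_iq_i^n)$.}

If $\rho(s)<\rho^*$, choose $s'\in S$ and a rational $q$ with
$\max\{\rho(s),\theta\}<q<\rho(s')$. If $\rho(s)=\rho^*$ and $s$ is geometric,
then $\rho^*<1$, and we take $s'=s$ and $q=\rho^*$. In both cases let $q_i=q$
for all $i$, let $a_1$ be a sufficiently small positive rational, and let
$a_i=0$ for $i\ge2$. In the remaining case, apply Lemma~\ref{sum} and take
$s'=s$. This proves Claim 9.

\medskip
Next choose a discrete space $\Lambda$ and a continuous surjection
$\varphi:\Lambda^\N\to S$. If $S$ is analytic, we take $\Lambda=\N$. For an
arbitrary $S$, we take $\Lambda=S$ and let $\varphi$ be the first coordinate.

Let $\T$ consist of all nonempty finite sequences
\[
\sigma=\big((k_1,a_1,q_1),\dots,(k_j,a_j,q_j)\big),\qquad
k_i\in\Lambda,\quad 0\le a_i\in\Q,\quad q_i\in Q,
\]
for which there is $\alpha\in\Lambda^\N$, beginning with $k_1,\dots,k_j$, such
that
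\be\label{node}
\sum_{i=1}^ja_iq_i^n\le\varphi(\alpha)_n\quad\mbox{for all }n.
\ee
Set $a_\sigma:=a_j$ and $q_\sigma:=q_j$. Note that $\T$ is countable when
$\Lambda=\N$.

\claim{10}{For every chain $\Gamma\subset\T$ there is $s\in S$ with
$\sum_{\sigma\in\Gamma}a_\sigma q_\sigma^n\le s_n$ for all $n$. In particular,
$\sum_{\sigma\in\Gamma}a_\sigma\le1$.}

For a finite chain, apply (\ref{node}) to its longest element. An infinite
chain consists of initial segments of a single sequence
$(k_i,a_i,q_i)_{i\in\N}$. The points $\alpha$ that (\ref{node}) provides for
its elements converge to $(k_i)_{i\in\N}$. By continuity,
$s=\varphi((k_i))$ has the required property. The last assertion follows by
taking $n=1$, since $s_1=\theta\le q_\sigma$. This proves Claim 10.

\medskip
Let $A$ and $B$ be given by Lemma~\ref{tree}, with either choice of $J$.

\claim{11}{$\L(A,B)=[S]$.}

Let $x\in H$, and let $F$ be as in Lemma~\ref{tree}(2). If $F$ is a chain
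(possibly empty), Claim 10 gives $s\in S$ with $E_n(x)=O(s_n)$. Otherwise $F$
is finite. Choose $\sigma\in F$ with $q_\sigma$ maximal. Then $a_\sigma>0$,
since $0<|v^2_\sigma|\le a_\sigma h_2$, and so
$E_n(x)=O(a_\sigma q_\sigma^n)$. Claim 10 for the chain $\{\sigma\}$ again
gives $E_n(x)=O(s_n)$ for some $s\in S$. Thus $\L(A,B)\subset[S]$.

Conversely, let $s\in S$. Take $s'$, $a_i$, and $q_i$ from Claim 9, and write
$s'=\varphi((k_i))$. The nonempty initial segments of
$(k_i,a_i,q_i)_{i\in\N}$ form a chain in $\T$. By Claim 10 and
Lemma~\ref{tree}(3), some $x$ satisfies $E_n(x)\ge e^{-2}\sup_ia_iq_i^n$ for
all $n$. Hence $s_n=O(E_n(x))$, which proves Claim 11.

\medskip
The choice $J=[0,\infty)$ gives (2), with $A\cap B$ a ray. The choice
$J=\{1\}$ gives a bounded set that meets $A$ in one point. The proof of
Theorem~\ref{main} is complete. \qed

\section{Arbitrarily slow convergence for cones}\label{S:cons}

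When $A$ and $B$ are cones, $E_n(tx)=tE_n(x)$ for $t>0$. So for each
$\lambda\in\L(A,B)$ there is an $x$ with $E_n(x)\ge\lambda_n$ for all $n$.

Deutsch and Hundal \cite{dh1} call convergence \emph{almost arbitrarily slow}
if, for every positive null sequence $\lambda$, some orbit has error at least
$\lambda_n$ for infinitely many $n$. For two subspaces this is the same as
being arbitrarily slow, by Theorem~\ref{BDH}. The second of the following
examples separates the two notions.

\begin{cor} Each of the following occurs for a hyperplane and a closed convex
cone in a separable Hilbert space, with all orbits converging in norm.
\begin{enumerate}
\item[{\rm(1)}] Every orbit has summable errors, and for each summable rate
$s$ some $x$ satisfies $E_n(x)\ge s_n$ for all $n$.
\item[{\rm(2)}] Convergence is almost arbitrarily slow, but every orbit
satisfies $E_n(x)\le1/n$ for infinitely many $n$.
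\end{enumerate}
\end{cor}

\pf For (1), apply Theorem~\ref{main} to the Borel set of summable rates. For
(2), apply it to the Borel set $S$ of rates with $\liminf ns_n=0$. Given a
positive null sequence $\lambda$, we need $s\in S$ with $s_n\ge\lambda_n$
infinitely often.

Start with $a_1=1$ and $m_0=1$. At stage $i$, choose $n_i>m_{i-1}$ with
$\lambda_{n_i}\le a_i/2$, and then $q_i\in(0,1)$ with $q_i^{n_i}\ge1/2$. Choose
$m_i>n_i$ with $q_j^{m_i}\le m_i^{-2}$ for all $j\le i$, and put
$a_{i+1}=m_i^{-2}$. The rate $s_n=\sup_ia_iq_i^n$ satisfies
$s_{n_i}\ge\lambda_{n_i}$ and $s_{m_i}\le m_i^{-2}$. \qed

\medskip
\textbf{Proof of Theorem \ref{Borel}.} We use the standard method of reduction
from trees. A \emph{tree on} $\N$ is a set of finite sequences of positive
integers that is closed under taking initial segments. The trees form a
compact metrizable space under pointwise convergence of their indicator
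functions. The trees that have an infinite branch form a non-Borel subset of
this space \cite[Sections 14 and 27]{kec}.

Let $\T$ be the set of all nonempty finite sequences of triples $(k,a,q)$ with
$k\in\N$, $a\in\Q\cap[0,1]$, and $q\in\Q\cap[\frac12,1)$. Let $a_\sigma$ and
$q_\sigma$ be the entries of the last triple of $\sigma$. Let $B$ be the cone
of Lemma~\ref{tree}, whose ambient space is isometric to $\ell_2$. For a tree
$\tau$ on $\N$, let $\T_\tau$ consist of the $\sigma\in\T$ whose sequence of
first entries belongs to $\tau$, and put
\[
M_\tau:=\{(h,v,0)\mid\supp v\subset\T_\tau\}.
\]
The map $\tau\mapsto P_{M_\tau}$ is strongly continuous, and
$M_\tau\cap B=A\cap B$. By Lemma~\ref{tree}(1), $P_{M_\tau}P_B$ agrees with
$T=P_AP_B$ on $M_\tau$. After one step, then, every orbit for $(M_\tau,B)$ is
an orbit of $T$ lying in $M_\tau$. In particular, it converges in norm.

If $\tau$ has no infinite branch, then every chain in $\T_\tau$ is finite.
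Lemma~\ref{tree}(2) shows that $M_\tau\in\mathcal F$.

Suppose that $\tau$ has an infinite branch $(k_i)$, and let $\lambda$ be a
positive null sequence. Choose $N_1<N_2<\cdots$ with $\lambda_n\le2^{-i}$ for
$n\ge N_i$. Choose rationals $q_i\in[\frac12,1)$ with
$q_i^{N_{i+1}}\ge\frac12$. Then $2^{-i}q_i^n\ge\lambda_n/2$ for
$N_i\le n<N_{i+1}$. Apply Lemma~\ref{tree}(3) to the chain of nonempty initial
segments of $(k_i,2^{-i},q_i)_{i\in\N}$. This gives $\lambda\in\L(M_\tau,B)$,
and hence $M_\tau\in\mathcal S$.

If a Borel set contained $\mathcal S$ and missed $\mathcal F$, its preimage
under $\tau\mapsto M_\tau$ would be exactly the set of trees with an infinite
branch. This is impossible. Since $\mathcal S$ and $\mathcal F$ are disjoint,
neither is Borel. \qed

\medskip
We finish by justifying the remark after Theorem~\ref{main}. The argument is
an adaptation of the gliding hump proof in \cite[Theorem 1]{bk}.

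\begin{prop}\label{cones}
Let $A$ and $B$ be closed convex cones such that $C=A\cap B$ is a subspace,
and let
\[
c:=\sup\{\la a,b\ra\mid a\in A\cap C^\perp,\ b\in B\cap C^\perp,\
\|a\|\le1,\ \|b\|\le1\}.
\]
If $c<1$, then $E_n(x)\le c^{2n-1}\|x\|$ for all $x$ and $n$. If $c=1$, then
the method is arbitrarily slow (and norm convergence is not asserted).
\end{prop}

\pf Since $A=C\oplus(A\cap C^\perp)$, we have $P_A=P_C+P_{A\cap C^\perp}$, and
likewise for $B$. So we may assume that $C=\{0\}$. For a closed convex cone
$K$, we have $\|P_Ku\|^2=\la u,P_Ku\ra$, and $\la P_Ku,w\ra\ge\la u,w\ra$ for
all $w\in K$. The identity gives $\|P_Au\|\le c\|u\|$ for $u\in B$, and
$\|P_Bu\|\le c\|u\|$ for $u\in A$. This proves the first assertion.

Let $c=1$. Choose unit vectors $a_j\in A$ and $b_j\in B$, $j\ge0$, with
$\e_j:=\|a_j-b_j\|\to0$. Every weak cluster point of $(a_j)$ lies in $A\cap B$,
so $a_j\to0$ weakly. The inequality above gives
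$\la Tu,a_j\ra\ge\la u,a_j\ra-2\e_j\|u\|$, and therefore
\[
E_n(x)\ge\la T^nx,a_j\ra\ge\la x,a_j\ra-2n\e_j\|x\|.
\]
Given $1>\lambda_1\ge\lambda_2\ge\cdots\to0$, choose $1=N_0<N_1<\cdots$ with
$\lambda_n\le2^{-j}$ for $n\ge N_j$. Passing to a subsequence, we may assume
that $|\la a_i,a_j\ra|\le2^{-j-2}$ for $i<j$, and that
$16N_{j+1}\e_j\le2^{-j}$. The point $x=4\sum_{j\ge0}2^{-j}a_j$ satisfies
$\|x\|\le8$ and $\la x,a_j\ra\ge2^{1-j}$. Hence
$E_n(x)\ge2^{-j}\ge\lambda_n$ for $N_j\le n<N_{j+1}$. \qed

\medskip
\noindent\textbf{Remark} All the results above concern two sets with a common
point. We have not classified the rates for three or more convex sets, or for
disjoint sets, and we do not claim that the constant $\sqrt5$ is optimal.

\end{document}
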